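\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ve}{\varepsilon}

\title{Boltzmann Exploration Done Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann--Gumbel exploration is a version of softmax exploration in which every arm has its own temperature. Cesa-Bianchi, Gentile, Lugosi and Neu bounded its regret by adapting the analysis of Thompson sampling. We give a one-page proof of their bound, with the same constants. It rests on an exact identity: the probability of drawing an arm is the expectation of its Boltzmann weight, with the winning score in the place of the log-partition function. The regret bound then follows by summing a single pathwise inequality. The same argument covers heavy-tailed rewards and determines the exact asymptotic regret on every problem instance.
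\end{abstract}

\section{Introduction}

Boltzmann exploration can be implemented by adding Gumbel noise to the estimated rewards and drawing the arm with the highest score. Cesa-Bianchi et al.~\cite{CGLN} proposed to scale the noise of each arm by the uncertainty of its estimate. Their main theorem shows that the resulting policy has regret of order $\sum_i\log^2(T\Delta_i^2)/\Delta_i$ in stochastic bandits, without knowledge of the horizon $T$ or the gaps $\Delta_i$.

Their proof takes four lemmas and follows Agrawal and Goyal~\cite{AG}. One introduces the probability $q$ that the score of the optimal arm exceeds a threshold, and compares the chances of drawing the optimal and a suboptimal arm on suitable events. One then cuts time at the draws of the optimal arm and estimates the odds $(1-q)/q$. Kim and Tewari~\cite{KT} and Lee et al.~\cite{LYLO} extend this method to other perturbations. Its simplest form known to us is the single-threshold version of Kveton et al.~\cite[Theorem~1]{Giro} and Lattimore and Szepesv\'ari~\cite[Theorem~36.2]{LS}. This version still requires a general reduction to the odds, followed by estimates of the odds and of the tail probabilities of the scores.

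In this paper, we show that Gumbel perturbations need neither the reduction nor the odds. If $M_t$ is the winning score in round $t$, then the probability of drawing arm $j$ is exactly
\[
 p_{t,j}=\E\Big[e^{\gamma+(\hmu_{t,j}-M_t)/\beta_{t,j}}\;\Big|\;\text{past}\Big],
\]
where $\hmu_{t,j}$ and $\beta_{t,j}$ are the estimate and the temperature of the arm, and $\gamma$ is a constant. Read from right to left for the optimal arm, this formula controls the lower tail of $M_t$. The winning score can thus serve as an upper confidence bound, and the proof becomes a three-way split of the gap, much as for UCB~\cite{ACF}.

The computation behind the identity is classical in survival analysis, where it says that martingale residuals have mean zero (see, e.g., \cite{TGF}). Our contribution is its use in regret analysis. From~\cite{CGLN} we keep the moment condition on the estimates, the division of the gap into thirds, and the truncation level. Charging mistakes to draws of the optimal arm is an idea of~\cite{AG}, and splitting the regret at the sampled optimum is familiar from linear bandits~\cite{AL}. None of our proofs uses a result from these works.

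\section{The stochastic multi-armed bandit problem}

There are $K\ge2$ arms. The $n$th draw of arm $j$ yields the reward $X_{j,n}$. All rewards are independent, and those of arm $j$ are identically distributed with mean $\mu_j$. Arm $1$ is the unique optimal arm, and $\Delta_i=\mu_1-\mu_i$. We write $I_t$ for the arm drawn in round $t$, and $N_{t,j}$ for the number of draws of arm $j$ in the first $t$ rounds. The pseudo-regret is
\[
 R_T=\sum_{i=2}^K\Delta_i\,\E[N_{T,i}].
\]
The rewards are \emph{$\sigma$-subgaussian} if $\E\, e^{\lambda(X_{j,1}-\mu_j)}\le e^{\lambda^2\sigma^2/2}$ for every arm $j$ and every real $\lambda$.

\section{Boltzmann--Gumbel exploration}

Fix $C>0$, and let $\hmu_j(n)$ be the average of $X_{j,1},\dots,X_{j,n}$. So that all estimates are defined, the first $K$ rounds draw each arm once. In round $t>K$, \emph{Boltzmann--Gumbel exploration} (BGE) sets
\[
 \hmu_{t,j}=\hmu_j(N_{t-1,j}),\qquad
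 \beta_{t,j}=\frac{C}{\sqrt{N_{t-1,j}}},\qquad
 M_t=\max_j\big\{\hmu_{t,j}+\beta_{t,j}Z_{t,j}\big\},
\]
and draws the almost surely unique arm $I_t$ whose score attains the maximum. The perturbations $Z_{t,j}$ are independent of each other and of the rewards. As in~\cite{CGLN}, they have distribution function $\exp(-e^{\gamma-x})$, where $\gamma$ is Euler's constant. The result we prove is Theorem~3 of~\cite{CGLN}. We write $\log_+x=\max\{0,\log x\}$.

\begin{theorem}\label{thm:main}
For $\sigma$-subgaussian rewards, any $C,c>0$ and any $T\ge1$, BGE satisfies
\[
 R_T\le\sum_{i=2}^K\frac{9C^2\log_+^2(T\Delta_i^2/c^2)}{\Delta_i}
 +\sum_{i=2}^K\frac{c^2e^\gamma+18C^2e^{\sigma^2/2C^2}(1+e^{-\gamma})}{\Delta_i}
 +\sum_{i=2}^K\Delta_i .
\]
For $C=c=\sigma$, the bound grows with $T$ as $O\big(\sum_{i\ge2}\sigma^2\log^2(T\Delta_i^2/\sigma^2)/\Delta_i\big)$.
\end{theorem}

The first display of the theorem in~\cite{CGLN} has $\Delta_i$ inside the logarithm, while its second display and its proof have $\Delta_i^2$. The former is a misprint. It follows from Theorem~\ref{thm:main} when all gaps are at most $1$, and it is false in general (see Appendix~\ref{app:exact}).

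The usual separation of small and large gaps gives a distribution-independent bound, as in Corollary~1 of~\cite{CGLN}. We include the cost of the first $K$ rounds, which is omitted there.

\begin{corollary}\label{cor}
For $\sigma$-subgaussian rewards, BGE with $C=\sigma$ satisfies $R_T\le78\,\sigma\sqrt{KT}\log K+\sum_{i=2}^K\Delta_i$.
\end{corollary}

Our identity holds for the suboptimal arms too, and there it yields a lower bound. This shows that the squared logarithm is present on every instance. We are not aware of an earlier statement of this fact.

\begin{theorem}\label{thm:exact}
For $\sigma$-subgaussian rewards and any $C>0$, BGE satisfies $\displaystyle\lim_{T\to\infty}\frac{R_T}{\log^2T}=\sum_{i=2}^K\frac{C^2}{\Delta_i}$.
\end{theorem}

These two complements are proved in Appendix~\ref{app}. Finally, for heavy-tailed rewards, \cite{CGLN} replaces the average by an estimate built from the influence function of Catoni~\cite{Cat}:
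\begin{equation}\label{eq:catoni}
 \hmu_j(n)=\frac{C}{\sqrt n}\sum_{s=1}^n\psi\Big(\frac{X_{j,s}}{C\sqrt n}\Big),
 \qquad \psi(x)=\operatorname{sign}(x)\log\big(1+|x|+x^2/2\big).
\end{equation}
Our argument also recovers the guarantee for this variant, which is Theorem~5 of~\cite{CGLN}.

\begin{theorem}\label{thm:heavy}
If $\E[X_{j,1}^2]\le V$ for all $j$, then BGE with the estimates~\eqref{eq:catoni} satisfies the bound of Theorem~\ref{thm:main} with $V$ in place of $\sigma^2$.
\end{theorem}

\section{Analysis}

Let $\F_{t-1}$ be generated by all the rewards $X_{j,n}$ and by the perturbations drawn before round $t$. It determines $\hmu_{t,j}$ and $\beta_{t,j}$, and it is independent of the perturbations of round $t$. All sums over $t$ run from $K+1$ to $T$. We begin with the identity.

\begin{lemma}\label{lem}
For every arm $j$ and every $t>K$,
\[
 \P[I_t=j\mid\F_{t-1}]=\E\Big[e^{\gamma+(\hmu_{t,j}-M_t)/\beta_{t,j}}\;\Big|\;\F_{t-1}\Big].
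\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and on the best score $b$ among the other arms. The decreasing map $h(x)=e^{\gamma+(\hmu_{t,j}-x)/\beta_{t,j}}$ sends the score of arm $j$ to $\xi=e^{\gamma-Z_{t,j}}$, which is a standard exponential variable. Hence
\[
 \E\,h(M_t)=\E\min\{\xi,h(b)\}=\int_0^{h(b)}e^{-u}\,du=\P[\xi<h(b)]=\P[I_t=j].\qedhere
\]
\end{proof}

When all temperatures equal $\beta$, the lemma gives $p_{t,j}\propto e^{\hmu_{t,j}/\beta}$. It is thus an extension of the Gumbel--softmax trick to unequal temperatures.

\subsection{The proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $A=e^{\sigma^2/2C^2}$. Subgaussianity with $\lambda=\pm1/(C\sqrt n)$ and independence give
\begin{equation}\label{eq:moment}
 \E\,e^{\pm(\hmu_j(n)-\mu_j)\sqrt n/C}\le A\qquad\text{for all $j$ and all $n\ge1$.}
\end{equation}
This is all we use about the estimates. The rounds $t>K$ with $I_t=j$ have distinct counts $N_{t-1,j}\ge1$. Therefore, for either sign and any $\ve>0$,
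\begin{equation}\label{eq:sum}
 \E\sum_t\I{I_t=j}\,e^{(\pm(\hmu_{t,j}-\mu_j)-\ve)/\beta_{t,j}}
 \le\sum_{n\ge1}\E\,e^{(\pm(\hmu_j(n)-\mu_j)-\ve)\sqrt n/C}
 \le A\int_0^\infty e^{-\ve\sqrt x/C}\,dx=\frac{2AC^2}{\ve^2}.
\end{equation}

Now fix $i\ne1$, and let $\ve=\Delta_i/3$ and $L=\log_+(T\Delta_i^2/c^2)$. If $I_t=i$, then
\[
 \Delta_i=\beta_{t,i}Z_{t,i}+(\hmu_{t,i}-\mu_i)+(\mu_1-M_t),
\]
so one of the three summands is at least $\ve$. If it is the first, then $\beta_{t,i}L\ge\ve$ or $Z_{t,i}>L$. As $\I{x\ge0}\le e^x$, we obtain
\begin{equation}\label{eq:path}
 \I{I_t=i}\le\I{I_t=i,\ \beta_{t,i}L\ge\ve}+\I{Z_{t,i}>L}
 +\I{I_t=i}\,e^{(\hmu_{t,i}-\mu_i-\ve)/\beta_{t,i}}+e^{(\mu_1-M_t-\ve)/\beta_{t,1}}.
\end{equation}
We sum over $t$ and take expectations.
\begin{itemize}
 \item The first term counts draws of arm $i$ with $1\le N_{t-1,i}\le C^2L^2/\ve^2$, so it contributes at most $C^2L^2/\ve^2$.
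 \item The second contributes at most $T\big(1-\exp(-e^{\gamma-L})\big)\le Te^{\gamma-L}\le c^2e^\gamma/\Delta_i^2$.
 \item The third contributes at most $2AC^2/\ve^2$, by~\eqref{eq:sum}.
 \item For the fourth, take $j=1$ in Lemma~\ref{lem} and multiply by the $\F_{t-1}$-measurable factor $e^{-\gamma+(\mu_1-\hmu_{t,1}-\ve)/\beta_{t,1}}$. Together with~\eqref{eq:sum}, this gives
 \begin{equation}\label{eq:opt}
  \E\sum_te^{(\mu_1-M_t-\ve)/\beta_{t,1}}
  =e^{-\gamma}\,\E\sum_t\I{I_t=1}\,e^{(\mu_1-\hmu_{t,1}-\ve)/\beta_{t,1}}
  \le e^{-\gamma}\,\frac{2AC^2}{\ve^2}.
 \end{equation}
\end{itemize}
Adding the initial draw of arm $i$, we arrive at
\begin{equation}\label{eq:arm}
 \E[N_{T,i}]\le1+\frac{9C^2L^2+c^2e^\gamma+18C^2A(1+e^{-\gamma})}{\Delta_i^2}.
\end{equation}
Multiplying by $\Delta_i$ and summing over $i$ proves the theorem.\qed

\subsection{The proof of Theorem~\ref{thm:heavy}}

It suffices to check~\eqref{eq:moment} with $A=e^{V/2C^2}$, for which we repeat the calculation of~\cite{Cat}. Since $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$, we have $e^{\pm\psi(x)}\le1\pm x+x^2/2$ for all real $x$. By independence,
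\[
 \E\,e^{\pm\hmu_j(n)\sqrt n/C}\le\Big(1\pm\frac{\mu_j}{C\sqrt n}+\frac{V}{2C^2n}\Big)^n\le e^{\pm\mu_j\sqrt n/C+V/2C^2},
\]
which is~\eqref{eq:moment}.\qed

\appendix
\section{Technical proofs}\label{app}

Nothing in this appendix is needed for Theorems~\ref{thm:main} and~\ref{thm:heavy}.

\subsection{The proof of Corollary~\ref{cor}}

Let $x_i=\Delta_i\sqrt T/\sigma$. With $C=c=\sigma$, inequality~\eqref{eq:arm} gives
\[
 \Delta_i\,\E[N_{T,i}]\le\Delta_i+\sigma\sqrt T f(x_i),\qquad f(x)=\frac{36\log_+^2x+49}{x},
\]
and $f$ is decreasing on $[e^2,\infty)$. Set $x_0=10\sqrt K\log K$. For $K\ge2$ we have $e^2\le x_0\le K^4$ and $49\le104\log^2K$, so $f(x_0)\le68(\log K)/\sqrt K$. Hence the arms with $x_i>x_0$ contribute at most $\sum_i\Delta_i+68\,\sigma\sqrt{KT}\log K$ to the regret. The other arms are drawn at most $T$ times in total, and contribute at most $\sigma x_0\sqrt T=10\,\sigma\sqrt{KT}\log K$.\qed

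\subsection{The proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $j$ be any arm and let $\ve,\eta>0$. If $I_t=j$ and $M_t\ge\mu_j+\ve+\eta$, then $\beta_{t,j}Z_{t,j}\ge\eta$ or $\hmu_{t,j}-\mu_j\ge\ve$. Arguing as for the first three terms of~\eqref{eq:path}, now with $L=\log T$, we get
\begin{equation}\label{eq:high}
 \E\sum_t\I{I_t=j,\ M_t\ge\mu_j+\ve+\eta}\le\frac{C^2\log^2T}{\eta^2}+e^\gamma+\frac{2AC^2}{\ve^2}.
\end{equation}
Fix $i\ne1$ and $0<\ve<\Delta_i/2$.

For the upper bound, \eqref{eq:high} with $j=i$ and $\eta=\Delta_i-2\ve$ accounts for the draws of arm $i$ with $M_t\ge\mu_1-\ve$. By~\eqref{eq:opt}, which holds for every $\ve>0$, the expected number of rounds with $M_t<\mu_1-\ve$ is bounded uniformly in $T$. Thus
\[
 \limsup_{T\to\infty}\frac{\E[N_{T,i}]}{\log^2T}\le\frac{C^2}{(\Delta_i-2\ve)^2}.
\]

For the lower bound, set $y=\mu_1+2\ve$ and $m=C^2\log^2T/(\Delta_i+3\ve)^2$. Summing~\eqref{eq:high} over $j$ with $\eta=\ve$ shows that $\E\sum_t\I{M_t\ge y}=O(\log^2T)$. Next, $\I{M_t<y}\le e^{(y-M_t)/\beta_{t,i}}$, so Lemma~\ref{lem} for arm $i$ and~\eqref{eq:moment} give
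\begin{align*}
 \E\sum_t\I{M_t<y,\ N_{t-1,i}\le m}
 &\le e^{-\gamma}\,\E\sum_t\I{I_t=i,\ N_{t-1,i}\le m}\,e^{(y-\hmu_{t,i})/\beta_{t,i}}\\
 &\le A\sum_{1\le n\le m}e^{(\Delta_i+2\ve)\sqrt n/C}
 \le A\,m\,T^{(\Delta_i+2\ve)/(\Delta_i+3\ve)}=o(T).
\end{align*}
On the event $N_{T,i}\le m$, each of the rounds $K+1,\dots,T$ is counted by one of these two sums. Hence $(T-K)\,\P[N_{T,i}\le m]=o(T)$, and so
\[
 \liminf_{T\to\infty}\frac{\E[N_{T,i}]}{\log^2T}\ge\frac{C^2}{(\Delta_i+3\ve)^2}.
\]
Letting $\ve\to0$ gives $\E[N_{T,i}]/\log^2T\to C^2/\Delta_i^2$, and the theorem follows.\qed

\medskip
This also confirms the misprint noted after Theorem~\ref{thm:main}. Take two arms with constant rewards, and $\Delta_2=C=c=\sigma=T$. With $T\Delta_2/c^2=1$ inside the logarithm, the bound would give $\E[N_{T,2}]<50$ for every $T$. But the law of the draws depends only on the ratio $\Delta_2/C=1$, so $\E[N_{T,2}]\to\infty$ by Theorem~\ref{thm:exact}.

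\end{document}
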